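\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rk}{Remark}

\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\sn}[1]{\|#1\|_{\mathrm S}}
\DeclareMathOperator*{\minimise}{minimise}
\DeclareMathOperator{\supp}{supp}

\title{\bf The Number of Communication Rounds per Sample Needed to Stabilise a Network, with Application to Real-Time NMPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

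\begin{document}
\maketitle

\begin{abstract}
Distributed real-time NMPC schemes run a fixed number of splitting iterations, hence a fixed number $M$ of communication rounds, per sampling period. The threshold on $M$ above which some controller can stabilise a network, uniformly in its size, is determined exactly. Assuming that messages travel faster than the physical couplings, the best contraction factor is proven to be the maximum of $|\lambda|e^{-M\eta}$ over the uncontrollable modes with eigenvalue $\lambda$ and spatial growth rate $\eta$. The lower bound holds for all controllers, and a splitting scheme with bounded memory approaches it. Heterogeneous agents on arbitrary graphs of bounded degree are covered, and versions are given for nonlinear tracking with saturated inputs and for output feedback. The threshold is computed in closed form for a bilinear network.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
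\section{Introduction}
\label{sec:intro}
When NMPC is applied to a large network with fast dynamics, only a few iterations of a distributed solver fit into a sampling period. Hours and Jones \cite{hj2014,hj2016} proposed to run a fixed number of alternating minimisation sweeps and one multiplier update per period. They gave conditions under which the sub-optimality error stays bounded, and studied numerically how a fixed computational power should be divided between sampling and iterating. Closed-loop guarantees are now available for centralised \cite{liao2020} and distributed \cite{gis2014,belg2022,stom2024,pierer2026} schemes with early termination. Each concerns a particular algorithm and states that sufficiently many iterations, or sufficiently fast sampling, yield stability. When a scheme fails, such results do not say whether a better one would succeed on the same hardware. We therefore ask how many rounds of neighbour-to-neighbour communication per period the plant itself requires.

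For the number of bits per period, the analogous question is settled by the data-rate theorem \cite{tat2004}. Less is known about rounds. The theory of fixed modes \cite{wang1973} concerns one finite network and does not control how transients grow with its size. Controller design is a convex problem when messages are at least as fast as the plant \cite{bam2005,far2011}, and system level synthesis expresses communication limits as constraints on the closed-loop response \cite{and2019}, but these constraints may be infeasible. Truncated optimal gains are stabilising when their range is large enough \cite{shin2023}, which is again a sufficient condition. The closest exact results are the rank tests for spatially invariant systems, on the unit torus when communication is unrestricted \cite{bam2002} and on the bidisc for quarter-plane causal systems \cite{bis1985}. Both rely on translation invariance. To our knowledge, no exact threshold is known for heterogeneous networks.

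In this paper, the threshold is shown to be given by a Hautus test \cite{hau1970} in which the left eigenvector is allowed to be unbounded. For a network $x_{k+1}=Ax_k+Bu_k$, consider the solutions of
\begin{align*}
\psi A=\lambda\psi,\qquad \psi B=0,\qquad |\psi(i)|\leq Ke^{\eta\, d(o,i)},\qquad \psi\neq0
\end{align*}
on the network and on its local limits, where $d(o,i)$ is the distance from node $i$ to a fixed node. Such modes may exist even if $B$ has a bounded inverse. We prove that the best contraction factor with $M$ rounds per period and the critical number of rounds are
\begin{align*}
\max|\lambda|e^{-M\eta}\qquad\text{and}\qquad M^\ast=\sup_{|\lambda|\geq1}\frac{\log|\lambda|}{\eta}\enspace.
\end{align*}
Necessity follows from a support argument of the kind used for lower bounds in distributed optimisation \cite{sca2017}. The main work is to show that these modes are the only obstruction. The central idea is to take the dual solution of an optimal control problem posed on the cone which messages can reach, and to extract a mode from it by a maximum principle. Touching by a paraboloid is borrowed from the theory of viscosity solutions \cite{cil1992}, and recentring from the theory of limit operators \cite{rrs2004}. The superposition of local responses in our controller is that of system level synthesis \cite{and2019}.

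In Section \ref{sec:scheme}, the problem and the splitting scheme are described. Section \ref{sec:tools} introduces hidden waves, the time-varying form of the modes above. The threshold is derived in Section \ref{sec:analysis}. In Section \ref{sec:nmpc}, it is transferred to nonlinear networks and to the scheme of \cite{hj2014}. An example with a fixed computational power is worked out in Section \ref{sec:example}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background definitions}
\label{sec:defs}
Graphs are connected and finite or countable. The hop distance is denoted by $d$, and the closed ball of radius $R$ rooted at $o$ by $\Bcal(o,R)$. A \textit{field} $x$ assigns a vector $x(i)$ to each node, and $\|x\|_p$ is the $\ell^p$ norm of all its scalar entries. For a vector, $|\cdot|$ is the largest modulus of its entries.

A block matrix $X$ has \textit{range} $R$ if $X(i,j)=0$ whenever $d(i,j)>R$. If $X$ has finite range and $\psi$ is a field of row vectors, then $\psi X$ is defined by finite sums, even for unbounded $\psi$. The supremum of the absolute row and column sums of $X$ is denoted by $\sn{X}$. By the Schur test, it bounds the operator norm of $X$ on every $\ell^p$.

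\begin{definition}[Family of networks]
Fix positive integers $n,m,D,r$ and reals $a\geq1$, $b>0$. A \textit{network} consists of a graph of degree at most $D$ and, for each $k\in\Nset$,
\begin{itemize}
\item real matrices $A_k$ and $B_k$ of range $r$, with blocks of size $n\times n$ and $n\times m$, such that $\sn{A_k}\leq a$ and $\sn{B_k}\leq b$,
\item a set $\Ucal_k$ of admissible inputs, obtained by restricting each scalar input to one of $\Rset$, $\Rset_+$, $\Rset_-$ or $\{0\}$.
\end{itemize}
A \textit{family} $\Fcal$ is a set of networks with the same constants. It is \textit{linear time-invariant} (LTI) if the matrices do not depend on $k$ and no input is restricted.
\end{definition}
A family may consist of one infinite network or of finite networks of all sizes. The sign restrictions model saturated actuators.

\begin{definition}[Subexponential growth]
Let $V(R)$ be the largest number of nodes in a ball of radius $R$ in a member of $\Fcal$. The family has \textit{subexponential growth} if $\log V(R)=o(R)$.
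\end{definition}

\begin{definition}[Limit network]
\label{def:limit}
A network $(A'_t,B'_t,\Ucal'_t)$ is a \textit{limit} of $\Fcal$ if the following holds at one, hence at each, of its nodes $o$. For all $R\in\Nset$ and $\delta>0$, there are a member of $\Fcal$, a time $k$ and a rooted isomorphism of $\Bcal(o,R)$ onto a ball of radius $R$ in that member, under which, for $0\leq t\leq R$, the blocks of $A'_t,B'_t$ are within $\delta$ of those of $A_{k+t},B_{k+t}$ and the input restrictions agree.
\end{definition}
Every member is a limit, and the limits of an LTI family are LTI. For instance, the infinite chain is a limit of rings of identical agents.

\begin{lem}[Compactness]
\label{lem:compact}
Consider a sequence of members of $\Fcal$ with nodes $o^\nu$, times $k^\nu$ and fields $\psi^\nu_t$, $t\in\Nset$. Assume that, for all $R$ and $t$, the $\psi^\nu_t$ are bounded on $\Bcal(o^\nu,R)$ uniformly in $\nu$. Then there are a limit network with a node $o$ and fields $\psi_t$ such that, along a subsequence, each $\Bcal(o^\nu,R)$ is eventually identified with $\Bcal(o,R)$, the data at time $k^\nu+t$ converge entrywise to those of the limit at time $t$, and $\psi_t^\nu\to\psi_t$ entrywise. If $\Fcal$ is LTI, the sequence may consist of limit networks.
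\end{lem}
\begin{proof}
Number the nodes in breadth-first order from $o^\nu$. For each $R$, there are finitely many numbered balls of radius $R$ and finitely many patterns of input restrictions on them over $R+1$ periods. All other data are bounded, so a diagonal extraction applies. The last assertion holds because the balls of a limit network are approximated by those of members.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stabilising networks with a fixed number of rounds}
\label{sec:scheme}
\subsection{Problem formulation}
Each member of $\Fcal$ defines the system
\begin{align}
\label{eq:plant}
x_0=w_0,\qquad x_{k+1}=A_kx_k+B_ku_k+w_{k+1},\qquad u_k\in\Ucal_k\enspace,
\end{align}
where $w$ is a disturbance. Agent $i$ measures $x_k(i)$ and chooses $u_k(i)$. In one \textit{round}, every agent may send an arbitrary message to its neighbours. By time $k$, a total of $c_k:=\lfloor Mk\rfloor$ rounds have been completed, so that $M$ need not be an integer.

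\begin{definition}[$M$-round controller]
An \textit{$M$-round controller} makes each $u_k(i)$ a function of the measurements
\begin{align}
\label{eq:info}
\big\{x_l(j)~\big|~0\leq l\leq k,~d(i,j)\leq c_k-c_l\big\}\enspace,
\end{align}
in such a way that $u_k\in\Ucal_k$. The functions are arbitrary and may depend on $i$, on $k$ and on the whole model.
\end{definition}

\begin{ass}[Messages are faster than the plant]
\label{ass:speed}
The number of rounds satisfies $M>r$.
\end{ass}
\begin{ass}[Choice of norm]
\label{ass:norm}
Either $p=1$, or $\Fcal$ has subexponential growth and $p\in[1,\infty]$.
\end{ass}
Both assumptions are in force in the sequel. For nearest-neighbour couplings, the first allows every integer $M\geq2$. On chains, grids and their subgraphs, the second allows the energy norm and the worst-agent norm.

\begin{definition}[Achievable factor]
A factor $\gamma>0$ is \textit{achievable} if there is a constant $K$ such that every member of $\Fcal$ has an $M$-round controller with
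\begin{align}
\label{eq:iss}
\|x_k\|_p+\|u_k\|_p\leq K\sum_{l=0}^k\gamma^{k-l}\|w_l\|_p
\end{align}
for all $k$ and $w$. The infimum of the achievable factors is denoted by $\gamma^\ast(M)$. The family is \textit{stabilisable with $M$ rounds} if $\gamma^\ast(M)<1$.
\end{definition}

\subsection{A light-cone splitting scheme}
A \textit{pulse} at node $j$ is a state field with a single non-zero scalar entry, which equals $\pm1$ and belongs to $j$. Fix a horizon $N$ and a weight $\varepsilon>0$. For each time $k$ and each pulse $\xi$ at a node $j$, consider
\begin{align}
\label{eq:local}
&\minimise~\|x_N\|_1+\varepsilon\sum_{t=0}^{N-1}\|u_t\|_1\\
&\text{s.t.}~~x_0=\xi,\quad x_{t+1}=A_{k+t}x_t+B_{k+t}u_t\enspace,\nonumber\\
&\phantom{\text{s.t.}}~~u_t\in\Ucal_{k+t},\quad\supp u_t\subset\Bcal(j,Mt)\enspace.\nonumber
\end{align}
As $M>r$, the state $x_t$ is also supported in $\Bcal(j,Mt)$. Hence \eqref{eq:local} is a feasible linear program whose size is bounded independently of the network. Choose a solution $(x^{k,\xi}_t,u^{k,\xi}_t)$ and, for a state field $q$, define
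\begin{align*}
X_{k,t}(q):=\sum_\xi\max\{\xi^\top q,0\}\,x_t^{k,\xi},\qquad
U_{k,t}(q):=\sum_\xi\max\{\xi^\top q,0\}\,u_t^{k,\xi}\enspace.
\end{align*}
These sums over all pulses are finite at each node, and
\begin{align}
\label{eq:plans}
X_{k,0}(q)=q,\qquad X_{k,t+1}(q)=A_{k+t}X_{k,t}(q)+B_{k+t}U_{k,t}(q),\qquad U_{k,t}(q)\in\Ucal_{k+t}\enspace.
\end{align}
Algorithm \ref{algo:cone} keeps the plans started in earlier periods as a warm start. The part $q_k$ of the measured state which they do not account for is split among the agents, and each piece starts a new plan. Terms with a negative time index are zero.

\begin{algorithm}[h!]
\caption{\label{algo:cone}Light-cone splitting, agent $i$ at time $k$}
\begin{algorithmic}
\State \textbf{Input:} Measurement $x_k(i)$, errors $q_{k-t}(j)$ for $1\leq t<N$ and $d(i,j)\leq Mt$.
\State $q_k(i)\leftarrow x_k(i)-\sum_{t=1}^{N-1}X_{k-t,t}(q_{k-t})(i)$
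\State $u_k(i)\leftarrow\sum_{t=0}^{N-1}U_{k-t,t}(q_{k-t})(i)$
\For{$l=1\ldots c_{k+1}-c_k$}
\State Exchange with the neighbours all known errors from the last $N$ periods.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $c_k-c_{k-t}\geq\lfloor Mt\rfloor$, the required errors arrive in time. Thus Algorithm \ref{algo:cone} is an $M$-round controller. Its memory, message length and work per agent are bounded independently of the size of the network.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theoretical tools}
\label{sec:tools}
The analysis rests on adjoint trajectories which grow in space, and on the dual of \eqref{eq:local}.

\subsection{Hidden waves and hidden modes}
\begin{definition}[Hidden wave]
Let $g>0$ and $\eta\geq0$. A \textit{hidden wave of type $(g,\eta)$} is a sequence of real row fields $(\psi_t)_{t\in\Nset}$ on a limit network, with $\psi_0\neq0$, such that for all $t$ and all finitely supported $u\in\Ucal_t$,
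\begin{align}
\label{eq:wave}
\psi_{t+1}A_t=\psi_t,\qquad\psi_{t+1}B_tu\geq0,\qquad|\psi_t(i)|\leq K_\psi\, g^{-t}e^{\eta d(o,i)}\enspace,
\end{align}
for some node $o$ and constant $K_\psi$.
\end{definition}
No admissible input can decrease $\psi_tx_t$ along a finitely supported undisturbed trajectory. For unrestricted inputs, the second condition reads $\psi_{t+1}B_t=0$. Changing $o$ only changes $K_\psi$, so we take $\psi_0(o)\neq0$. From $|\psi_0(o)|\leq a^tK_\psi g^{-t}e^{\eta rt}$ for all $t$, one obtains
\begin{align}
\label{eq:apriori}
g\leq ae^{\eta r}\enspace.
\end{align}
Taking suprema over all hidden waves, define
\begin{align}
\label{eq:Gamma}
\Gamma(M):=\sup ge^{-M\eta},\qquad M^\ast:=\sup_{g\geq1}\frac{\log g}{\eta}\enspace.
\end{align}
An empty supremum is $0$, and the quotient is $+\infty$ when $\eta=0$. By \eqref{eq:apriori}, $\Gamma(M)\leq a$.

\begin{definition}[Hidden mode]
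Let $\Fcal$ be LTI, $\lambda\in\mathbb{C}\setminus\{0\}$ and $\eta\geq0$. A \textit{hidden mode of type $(\lambda,\eta)$} is a complex row field $\psi\neq0$ on a limit network such that $\psi A=\lambda\psi$, $\psi B=0$ and $|\psi(i)|\leq K_\psi e^{\eta d(o,i)}$.
\end{definition}

\begin{lem}[Separation of time and space]
\label{lem:modes}
If $\Fcal$ is LTI, then a hidden mode of type $(\lambda,\eta)$ yields a hidden wave of type $(|\lambda|,\eta)$, and a hidden wave of type $(g,\eta)$ yields a hidden mode of type $(\lambda,\eta)$ with $|\lambda|\geq g$.
\end{lem}
\begin{proof}
For the first claim, take the real or the imaginary part of $\lambda^{-t}\psi$.

For the second, let $\Wcal\neq\{0\}$ be the Banach space of complex sequences on the network of the wave which satisfy $\psi_{t+1}A=\psi_t$ and $\psi_{t+1}B=0$ and have finite norm $\sup_{t,i}g^te^{-\eta d(o,i)}|\psi_t(i)|$. The shift $S:(\psi_t)\mapsto(\psi_{t+1})$ has norm at most $1/g$ on $\Wcal$. A boundary point $\mu$ of its spectrum is an approximate eigenvalue. So $|\mu|\leq1/g$, and there are unit vectors $\psi^\nu$ with $\delta_\nu:=\|S\psi^\nu-\mu\psi^\nu\|\to0$.

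Choose $(t_\nu,i_\nu)$ at which the weighted modulus of $\psi^\nu$ is at least $1/2$. Divide $\psi^\nu_{t_\nu}$ and $\psi^\nu_{t_\nu+1}$ by $|\psi^\nu_{t_\nu}(i_\nu)|$, and call the results $\phi^\nu$ and $\chi^\nu$. Then $\chi^\nu A=\phi^\nu$, $\chi^\nu B=0$ and, by the triangle inequality,
\begin{align*}
|\phi^\nu(i_\nu)|=1,\qquad|\phi^\nu(i)|\leq2e^{\eta d(i_\nu,i)},\qquad|\chi^\nu(i)-\mu\phi^\nu(i)|\leq2\delta_\nu e^{\eta d(i_\nu,i)}\enspace.
\end{align*}
Lemma \ref{lem:compact} with roots $i_\nu$ gives a field $\phi\neq0$ with the same growth bound, such that $\mu\phi A=\phi$ and $\mu\phi B=0$. Hence $\mu\neq0$, and $\phi$ is a hidden mode with $\lambda=1/\mu$.
\end{proof}

\subsection{Dual certificates}
\begin{lem}
\label{lem:dual}
There are finitely supported real row fields $\psi_0,\ldots,\psi_N$ such that $\psi_0\xi$ is the optimal value of \eqref{eq:local}, $|\psi_t(i)|\leq a^{N-t}$ and, for $t<N$,
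\begin{align}
\label{eq:dual}
\psi_{t+1}A_{k+t}=\psi_t,\qquad\psi_{t+1}B_{k+t}u\geq-\varepsilon\|u\|_1
\end{align}
for all $u\in\Ucal_{k+t}$ supported in $\Bcal(j,Mt)$.
\end{lem}
\begin{proof}
The norm $\|x_N\|_1$ is the maximum of $\psi_Nx_N$ over the compact convex set of fields supported in $\Bcal(j,MN)$ with $|\psi_N(i)|\leq1$. Define $\psi_t$ by the recursion in \eqref{eq:dual}, which gives the bound $a^{N-t}$. The objective of \eqref{eq:local} is then
\begin{align*}
\max_{\psi_N}\Big\{\psi_0\xi+\sum_{t<N}\big(\psi_{t+1}B_{k+t}u_t+\varepsilon\|u_t\|_1\big)\Big\}\enspace.
\end{align*}
By the minimax theorem, minimum and maximum can be exchanged. The feasible inputs form a cone, so the infimum of the sum is $0$ if the inequalities in \eqref{eq:dual} hold, and $-\infty$ otherwise.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the optimal contraction factor}
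\label{sec:analysis}
We first show that no controller does better than $\Gamma(M)$, and then that Algorithm \ref{algo:cone} comes arbitrarily close to it.

\subsection{A lower bound for all controllers}
\begin{lem}
\label{lem:lower}
Let $\gamma,K>0$. Assume that for every member, every time $k$ and every pulse $\xi$ at a node $j$, there is a trajectory $x_0=\xi$, $x_{t+1}=A_{k+t}x_t+B_{k+t}u_t$, $u_t\in\Ucal_{k+t}$, such that $x_t$ and $u_t$ are supported in $\Bcal(j,Mt+K)$ and $\|x_t\|_p+\|u_t\|_p\leq K\gamma^t$. Then $\gamma\geq\Gamma(M)$.
\end{lem}
\begin{proof}
These trajectories satisfy $\|x_t\|_1+\|u_t\|_1\leq\theta_t\gamma^t$, where $\theta_t=K$ if $p=1$ and $\theta_t=K(n+m)V(Mt+K)$ otherwise. By Assumption \ref{ass:norm}, $\theta_t^{1/t}\to1$.

Take a hidden wave of type $(g,\eta)$ and a pulse $\xi$ at $o$ with $\psi_0\xi>0$. Fix $T$, and choose a member and a time as in Definition \ref{def:limit}, with $R\geq MT+K+r$ and accuracy $\delta$. Copy the trajectory which starts at $\xi$ in that member to the limit network. Up to time $T$, it is admissible and satisfies the limit dynamics with an error $O(\delta)$, whose constant does not depend on the member. From \eqref{eq:wave},
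\begin{align*}
\psi_0\xi\leq\psi_Tx_T+O(\delta)\leq K_\psi g^{-T}e^{\eta(MT+K)}\theta_T\gamma^T+O(\delta)\enspace.
\end{align*}
Letting $\delta\to0$, taking $T$-th roots and letting $T\to\infty$ gives $\gamma\geq ge^{-M\eta}$.
\end{proof}

\begin{lem}
\label{lem:necessary}
Every achievable factor satisfies $\gamma\geq\Gamma(M)$.
\end{lem}
\begin{proof}
With $w=0$, inequality \eqref{eq:iss} shows that $u_k(i)=0$ whenever the data \eqref{eq:info} vanish. Let the only disturbance be a pulse at node $j$ and time $k_0$. All signals vanish before $k_0$. We claim that for $k\geq k_0$, both $x_k$ and $u_k$ are supported in $\Bcal(j,c_k-c_{k_0})$. If this holds for the states up to time $k$, then the data \eqref{eq:info} of any agent outside that ball vanish, so it holds for $u_k$. It then holds for $x_{k+1}$, because $c_{k+1}-c_k\geq\lfloor M\rfloor\geq r$. As $c_{k_0+t}-c_{k_0}\leq Mt+1$, Lemma \ref{lem:lower} applies.
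\end{proof}

\subsection{Existence of contracting plans}
The next lemma is the main step. A dual certificate says nothing about the inputs outside the cone and has no prescribed growth. The proof finds a point deep inside the cone around which it looks like a hidden wave.

\begin{lem}
\label{lem:main}
Let $\gamma>0$, and assume that no hidden wave satisfies $ge^{-M\eta}\geq\gamma$. Then there are $N$ and $\varepsilon>0$ such that the optimal value of \eqref{eq:local} is at most $\gamma^N/4$ for all members, times and pulses.
\end{lem}
\begin{proof}
Suppose not. For each integer $L\geq1$, set
\begin{align*}
N:=L^5,\qquad\varepsilon:=\min\{1,\gamma\}^Ne^{-L^3}\enspace.
\end{align*}
There are a member, a time $k$ and a pulse at a node $j$ for which the value exceeds $\gamma^N/4$. The fields of Lemma \ref{lem:dual} then satisfy $|\psi_0(j)|>\gamma^N/4$. Define
\begin{align*}
h(t,i):=d(i,j)-Mt+L^2,\qquad\varphi(h):=\frac{\max\{h,0\}^2}{2L},\qquad
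\Theta(t,i):=|\psi_t(i)|\,\gamma^te^{-t/L-\varphi(h(t,i))}\enspace.
\end{align*}
The fields are finitely supported, so $\Theta$ attains its maximum over $0\leq t\leq N$ and all nodes, at a point $(t_L,i_L)$. Let $\kappa_L:=|\psi_{t_L}(i_L)|$.

\textit{Step 1: the maximum is far from the final time.} Comparing with $\Theta(0,j)$ gives
\begin{align}
\label{eq:sandwich}
\tfrac14\gamma^Ne^{-L^3/2}\leq\Theta(t_L,i_L)\leq a^{N-t_L}\gamma^{t_L}e^{-t_L/L}\leq\gamma^Ne^{-L^4}\Big(\frac{ae}{\gamma}\Big)^{N-t_L}\enspace.
\end{align}
Hence $N-t_L\to\infty$ as $L\to\infty$. The first inequality in \eqref{eq:sandwich} also gives $\kappa_L\geq\frac14\min\{1,\gamma\}^Ne^{-L^3/2}$, so that $\varepsilon/\kappa_L\to0$.

\textit{Step 2: an exponential bound around the maximum.} Let $h_L:=h(t_L,i_L)$ and $\eta_L:=\varphi'(h_L)\geq0$. For $0\leq s\leq N-t_L$ and a node $i$, write $\Delta:=d(i_L,i)-Ms$. Then $h(t_L+s,i)\leq h_L+\Delta$. As $\varphi$ is non-decreasing and $\varphi'$ is $1/L$-Lipschitz,
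\begin{align*}
\varphi\big(h(t_L+s,i)\big)\leq\varphi(h_L)+\eta_L\Delta+\frac{\Delta^2}{2L}\enspace.
\end{align*}
Maximality of $\Theta(t_L,i_L)$ therefore yields
\begin{align}
\label{eq:touch}
\frac{|\psi_{t_L+s}(i)|}{\kappa_L}\leq\gamma^{-s}\exp\Big(\eta_L\Delta+\frac{s}{L}+\frac{\Delta^2}{2L}\Big)\enspace.
\end{align}

\textit{Step 3: the maximum is deep inside the cone.} For large $L$ we have $t_L<N$, and the recursion in \eqref{eq:dual} gives $\kappa_L\leq a\max_{d(i_L,i)\leq r}|\psi_{t_L+1}(i)|$. Applying \eqref{eq:touch} with $s=1$,
\begin{align*}
1\leq\frac{a}{\gamma}\exp\Big(-\eta_L(M-r)+1+\frac{M^2}{2}\Big)\enspace.
\end{align*}
As $M>r$, the slopes $\eta_L$ are bounded by a constant $\bar\eta$. Thus $h_L\leq\bar\eta L$, that is,
\begin{align}
\label{eq:deep}
Mt_L-d(i_L,j)\geq L^2-\bar\eta L\longrightarrow\infty\enspace.
\end{align}

\textit{Step 4: passage to the limit.} Extract a subsequence with $\eta_L\to\eta$. By \eqref{eq:touch}, Lemma \ref{lem:compact} applies to the fields $\psi_{t_L+s}/\kappa_L$, extended by zero for $s>N-t_L$, with roots $i_L$ and times $k+t_L$. The limit fields $\bar\psi_s$ satisfy
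\begin{align*}
|\bar\psi_0(o)|=1,\qquad|\bar\psi_s(i)|\leq\big(\gamma e^{M\eta}\big)^{-s}e^{\eta d(o,i)}\enspace.
\end{align*}
Since $N-t_L\to\infty$, the recursion $\bar\psi_{s+1}A_s=\bar\psi_s$ holds on the limit network for every $s$. Let $u\in\Ucal_s$ be finitely supported. For large $L$, its copy near $i_L$ is admissible and, by \eqref{eq:deep}, supported in $\Bcal(j,M(t_L+s))$. Dividing the inequality in \eqref{eq:dual} by $\kappa_L$ and using $\varepsilon/\kappa_L\to0$ gives $\bar\psi_{s+1}B_su\geq0$. So $\bar\psi$ is a hidden wave of type $(\gamma e^{M\eta},\eta)$, which contradicts the hypothesis.
\end{proof}

\begin{lem}
\label{lem:loop}
With $\gamma$, $N$ and $\varepsilon$ as in Lemma \ref{lem:main}, Algorithm \ref{algo:cone} achieves the factor $\gamma_0:=(3/4)^{1/N}\gamma<\gamma$.
\end{lem}
\begin{proof}
By construction, $x_k=\sum_{t=0}^{N-1}X_{k-t,t}(q_{k-t})$. Inserting this and the formula for $u_k$ into \eqref{eq:plant}, and using \eqref{eq:plans}, one obtains
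\begin{align*}
q_k=X_{k-N,N}(q_{k-N})+w_k\enspace.
\end{align*}
Let $Z_k$ be the non-negative matrix whose column associated with a positive pulse $\xi$ is the sum of the entrywise moduli of $x_N^{k,\xi}$ and $x_N^{k,-\xi}$. Entrywise, the modulus of $X_{k,N}(q)$ is at most $Z_k$ times the modulus of $q$.

A product of $\ell$ matrices $Z_k$ has range $MN\ell$ and column sums at most $(\gamma^N/2)^\ell$. Its row sums are therefore at most $nV(MN\ell)(\gamma^N/2)^\ell$. Under Assumption \ref{ass:norm}, its norm on $\ell^p$ is at most $K\gamma_0^{N\ell}$, with $K$ common to the family. Iterating the recursion gives $\|q_k\|_p\leq K\sum_{l\leq k}\gamma_0^{k-l}\|w_l\|_p$.

Finally, the optimal inputs in \eqref{eq:local} have $\ell^1$ norm at most $\gamma^N/(4\varepsilon)$, so all plans are uniformly bounded. They are supported in balls of radius $MN$. Hence $\|X_{k,t}(q)\|_p+\|U_{k,t}(q)\|_p\leq K'\|q\|_p$ for $t<N$, and \eqref{eq:iss} follows.
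\end{proof}

\subsection{The threshold}
\begin{theo}[Optimal contraction factor]
\label{th:main}
Under Assumptions \ref{ass:speed} and \ref{ass:norm},
\begin{align*}
\gamma^\ast(M)=\Gamma(M)\enspace,
\end{align*}
and every larger factor is achieved by Algorithm \ref{algo:cone} for suitable $N$ and $\varepsilon$. If $\Gamma(M)>0$, the supremum defining it is attained. For an LTI family,
\begin{align*}
\gamma^\ast(M)=\max\big\{|\lambda|e^{-M\eta}~\big|~\text{there is a hidden mode of type }(\lambda,\eta)\big\}\enspace,
\end{align*}
with the value $0$ if there is no hidden mode.
\end{theo}
\begin{proof}
Lemma \ref{lem:necessary} gives $\gamma^\ast(M)\geq\Gamma(M)$. Lemmas \ref{lem:main} and \ref{lem:loop} apply to every $\gamma>\Gamma(M)$ and give the converse. If $\Gamma(M)>0$ were not attained, they would also apply to $\gamma=\Gamma(M)$ and give $\gamma^\ast(M)<\Gamma(M)$, which is impossible. The LTI formula follows from Lemma \ref{lem:modes}.
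\end{proof}

\begin{cor}[Critical number of rounds]
\label{cor:threshold}
The family is stabilisable with $M$ rounds if and only if $M>M^\ast$. For an LTI family, this holds if and only if no hidden mode has $|\lambda|\geq e^{M\eta}$.
\end{cor}
\begin{proof}
By Theorem \ref{th:main}, stabilisability means that no hidden wave, or in the LTI case no hidden mode, has a growth factor of at least $e^{M\eta}$. This is true if $M>M^\ast$ and false if $M<M^\ast$. If $M=M^\ast$, take waves with $(\log g)/\eta\to M$. By \eqref{eq:apriori} and $M>r$, their exponents $\eta$ are bounded. Hence $ge^{-M\eta}\to1$ and $\Gamma(M)\geq1$.
\end{proof}

On a lattice, the test is algebraic. It then extends the rank tests of \cite{bam2002,bis1985} to a prescribed communication speed.

\begin{cor}[Lattices]
\label{cor:lattice}
Let $\Fcal$ consist of one translation-invariant LTI network on the grid $\Zset^{d_0}$. Set $\hat A(\zeta):=\sum_i\zeta^iA(i,0)$ and $\hat B(\zeta):=\sum_i\zeta^iB(i,0)$ in multi-index notation. The network is stabilisable with $M$ rounds if and only if
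\begin{align*}
\operatorname{rank}\big[\lambda I-\hat A(\zeta),~\hat B(\zeta)\big]=n
\end{align*}
for all non-zero complex $\lambda,\zeta_1,\ldots,\zeta_{d_0}$ with $\log|\lambda|\geq M\max_l\big|\log|\zeta_l|\big|$.
\end{cor}
\begin{proof}
A left null vector $\psi(0)$ gives the hidden mode $\psi(i)=\zeta^i\psi(0)$, with $\eta=\max_l|\log|\zeta_l||$.

Conversely, let a hidden mode of type $(\lambda,\eta)$ exist. Every limit network is a copy of the lattice, so the modes of this type, together with $0$, form a non-trivial Banach space with norm $\sup_ie^{-\eta d(0,i)}|\psi(i)|$. The unit translation along the first axis and its inverse act on it with norm at most $e^\eta$. This translation thus has an approximate eigenvalue $\zeta_1$ with $|\log|\zeta_1||\leq\eta$. Recentring the approximate eigenvectors by lattice translations, as in Lemma \ref{lem:modes}, gives an exact eigenvector. Repeating the argument within its eigenspace for each further axis produces a mode $\psi(i)=\zeta^i\psi(0)$ with $\max_l|\log|\zeta_l||\leq\eta$. The claim follows from Corollary \ref{cor:threshold}.
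\end{proof}

Without any symmetry, $M^\ast$ can be bounded through the margin in the ordinary Hautus test. The proof uses exponential weights as in \cite{ct1973}.

\begin{cor}[A sharp bound]
\label{cor:margin}
Let $\Fcal$ be LTI with subexponential growth. Assume that for some $\sigma,J>0$ and $r_A\leq r$, every member has the following properties:
\begin{itemize}
\item $\|\psi(\lambda I-A)\|_2+\|\psi B\|_2\geq\sigma\|\psi\|_2$ for all $|\lambda|\geq1$ and all complex $\psi\in\ell^2$,
\item $\sn{A^\circ}+\sn{B^\circ}\leq J$, where $\circ$ denotes removal of the diagonal blocks,
\item $A$ has range $r_A$.
\end{itemize}
Then
\begin{align}
\label{eq:margin}
M^\ast\leq r_A+\frac{r\log a}{\log(1+\sigma/J)}\enspace.
\end{align}
Equality holds for the chain $x_{k+1}(i)=ax_k(i)+u_k(i)-\beta u_k(i+1)$, $i\in\Zset$, with $0<\beta<1$.
\end{cor}
\begin{proof}
The three properties pass to limit networks, the first one through finitely supported fields. Let $\psi$ be a hidden mode of type $(\lambda,\eta)$ with $|\lambda|\geq1$, and let $\eta'>\eta$. By subexponential growth, $\phi(i):=e^{-\eta'd(o,i)}\psi(i)$ lies in $\ell^2$. Moreover,
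\begin{align*}
\big(\phi(A-\lambda I)\big)(j)=\sum_i\phi(i)A^\circ(i,j)\big(1-e^{\eta'(d(o,i)-d(o,j))}\big)\enspace,
\end{align*}
and $\phi B$ is given by the same formula with $B^\circ$. The Schur test yields $\sigma\leq J(e^{\eta'r}-1)$, so $\eta r\geq\log(1+\sigma/J)$. The argument for \eqref{eq:apriori} gives $|\lambda|\leq ae^{\eta r_A}$, and \eqref{eq:margin} follows. For the chain, $r=1$, $r_A=0$, $\sigma=1-\beta$ and $J=\beta$, and $\psi(i)=\beta^i$ is a hidden mode of type $(a,\log(1/\beta))$.
\end{proof}

\subsection{Output feedback}
Let $\Fcal$ be LTI, and let the agents measure $y_k=Cx_k+v_k$, where $v$ is noise and $C$ is block diagonal, with blocks of a fixed size and $\sn{C}\leq b$. Replace $x_l(j)$ by $y_l(j)$ in \eqref{eq:info}, and $\|w_l\|_p$ by $\|w_l\|_p+\|v_l\|_p$ in \eqref{eq:iss}. Denote by $\Gamma'(M)$ the quantity $\Gamma(M)$ of the family of pairs $(A^\top,C^\top)$.

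\begin{theo}[Separation]
\label{th:output}
If $\Fcal$ has subexponential growth, the infimum of the factors achievable by output feedback is $\max\{\Gamma(M),\Gamma'(M)\}$.
\end{theo}
\begin{proof}
Let $\gamma$ exceed the maximum. Apply Lemma \ref{lem:main} to $(A^\top,C^\top)$, and collect the transposed plans of the positive pulses as the rows of matrices $Y_t$ and $H_t$. These are uniformly bounded, have range $Mt$ and satisfy $Y_0=I$, $Y_{t+1}=Y_tA+H_tC$. The absolute row sums of $Y_N$ are at most $\gamma^N/4$. The estimate
\begin{align*}
\hat x_k:=Y_N\hat x_{k-N}+\sum_{t=0}^{N-1}\big(Y_tBu_{k-1-t}-H_ty_{k-1-t}\big)
\end{align*}
can be computed with $M$ rounds, as each signal of age $s$ is multiplied by a matrix of range $Ms$. Summing the identities
\begin{align*}
Y_tx_{k-t}=Y_{t+1}x_{k-1-t}-H_tCx_{k-1-t}+Y_tBu_{k-1-t}+Y_tw_{k-t}
\end{align*}
shows that $\tilde x:=x-\hat x$ satisfies $\tilde x_k=Y_N\tilde x_{k-N}+\sum_{t<N}(Y_tw_{k-t}+H_tv_{k-1-t})$. Since $\sn{Y_N^\ell}\leq nV(MN\ell)(\gamma^N/4)^\ell$, this error obeys a bound of the form \eqref{eq:iss} with a factor below $\gamma$. The estimate $\hat x$ follows \eqref{eq:plant} with the disturbance $w_k-\tilde x_k+A\tilde x_{k-1}$. Running Algorithm \ref{algo:cone} on $\hat x$, within the same rounds, therefore achieves $\gamma$ by Lemma \ref{lem:loop}.

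Conversely, let $\gamma$ be achievable. With $v=0$ the controller is an $M$-round state feedback, so $\gamma\geq\Gamma(M)$. A hidden mode of the transposed family is a column field $\phi$ on a limit network with $A\phi=\lambda\phi$, $C\phi=0$, $\phi(o)\neq0$ and $|\phi(i)|\leq K_\phi e^{\eta d(o,i)}$. Fix $T$ and multiply $\phi$ by a phase so that $|\operatorname{Re}(\lambda^T\phi(o))|=|\lambda|^T|\phi(o)|$. Choose a member which approximates $\Bcal(o,c_T+r)$ within $\delta$, and write $\Bcal_k:=\Bcal(o,c_T-c_k)$ for $k\leq T$. Let $w_0=\operatorname{Re}\phi$ on $\Bcal_0$ and $v_k=-CA^kw_0$ on $\Bcal_k$, all other disturbances being zero.

By induction, $x_k=A^kw_0$, $y_k=0$ and $u_k=0$ on $\Bcal_k$. Indeed, an agent in $\Bcal_k$ only sees outputs $y_l$ from $\Bcal_l$, and the radii decrease by at least $r$ per period. As $\delta\to0$, $A^kw_0\to\operatorname{Re}(\lambda^k\phi)$ on $\Bcal_k$, so that $v\to0$. The stability estimate then gives
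\begin{align*}
|\lambda|^T|\phi(o)|\leq K\gamma^T\,nV(MT)K_\phi e^{\eta MT}\enspace.
\end{align*}
Letting $T\to\infty$ yields $\gamma\geq|\lambda|e^{-M\eta}$. Hence $\gamma\geq\Gamma'(M)$ by Lemma \ref{lem:modes}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to real-time NMPC}
\label{sec:nmpc}
\subsection{Nonlinear networks with saturated inputs}
Consider a set of nonlinear networks, with $n,m,D,r$ fixed,
\begin{align}
\label{eq:nonlinear}
x_{k+1}(i)=f_i\Big(\big(x_k(j),u_k(j)\big)_{d(i,j)\leq r}\Big)+w_{k+1}(i)\enspace,
\end{align}
subject to box constraints on states and inputs. Each network comes with a feasible undisturbed reference $(\bar x_k,\bar u_k)$, such as a nominal NMPC trajectory, which is known to the agents. The initial state is $\bar x_0+w_0$.

\begin{ass}
\label{ass:nl}
There is $\delta_0>0$ such that the following hold uniformly over networks, agents and times. The maps $f_i$ have bounded first and second derivatives within $\delta_0$ of the reference. The reference states are at least $\delta_0$ away from their bounds. Each input bound is either active or at least $\delta_0$ away from the reference input.
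\end{ass}
The linearisations along the references, with the sign restrictions imposed by the active bounds, form a family $\Fcal$. A controller \textit{tracks uniformly} if there are $K,\delta>0$ and $\gamma<1$, common to all networks, such that whenever $\sup_l\|w_l\|_p\leq\delta$, the constraints hold and the deviations from the reference satisfy \eqref{eq:iss}.

\begin{theo}[Nonlinear tracking]
\label{th:nl}
Under Assumptions \ref{ass:speed}, \ref{ass:norm} and \ref{ass:nl}, uniform tracking by $M$-round controllers is possible if and only if $M>M^\ast$. In that case it is obtained by applying Algorithm \ref{algo:cone} to the deviations.
\end{theo}
\begin{proof}
Assume uniform tracking, and apply the disturbance $\tau\xi$ at a single time, where $\xi$ is a pulse and $0<\tau\leq\delta$. As in Lemma \ref{lem:necessary}, the deviations after $t$ periods are supported in a ball of radius $Mt+1$. Divided by $\tau$, they are bounded by $K\gamma^t$, respect the sign restrictions and satisfy the linearised dynamics up to $O(\tau)$. A diagonal limit as $\tau\to0$ gives the trajectories required by Lemma \ref{lem:lower}. Hence $\Gamma(M)<1$, and $M>M^\ast$ by Theorem \ref{th:main} and Corollary \ref{cor:threshold}.

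Conversely, let Algorithm \ref{algo:cone} achieve $\gamma<1$ with constant $K$ for $\Fcal$, and let $s_k$ be the sum of the $\ell^p$ norms of the state and input deviations. The deviations follow \eqref{eq:plant} with a disturbance $\tilde w$ such that $\tilde w_0=w_0$ and $\|\tilde w_{k+1}\|_p\leq\|w_{k+1}\|_p+K_1s_k^2$ as long as $s_k\leq\delta_0$. With $E_k:=\sum_{l\leq k}\gamma^{k-l}\|\tilde w_l\|_p$, one has $s_k\leq KE_k$ and
\begin{align*}
E_{k+1}\leq\big(\gamma+K_1K^2E_k\big)E_k+\|w_{k+1}\|_p\enspace.
\end{align*}
Fix $\gamma'\in(\gamma,1)$ and $\bar E>0$ with $K_1K^2\bar E\leq\gamma'-\gamma$ and $K\bar E\leq\delta_0$, and set $\delta:=(1-\gamma')\bar E$. By induction, $E_k\leq\bar E$ and $E_{k+1}\leq\gamma'E_k+\|w_{k+1}\|_p$, which gives \eqref{eq:iss} with factor $\gamma'$. The deviations are at most $\delta_0$ and the inputs have the admissible signs, so the constraints hold.
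\end{proof}

\subsection{Computational aspects}
The scheme of \cite{hj2014} performs, in each period, $M_s$ proximal sweeps over $P$ blocks of the augmented Lagrangian and then one multiplier update. Consider a distributed implementation for a bilinear network \eqref{eq:nonlinear}. Costs and constraint sets are separable across agents, each agent stores its predicted trajectory and the multipliers of its own dynamics, and agents within distance $2r$ of each other belong to different blocks. The warm start may be shifted by appending one simulated stage.

\begin{cor}[Necessary number of sweeps]
\label{cor:sweeps}
Let Assumptions \ref{ass:norm} and \ref{ass:nl} hold. If this scheme tracks uniformly, then
\begin{align*}
2r(PM_s+1)>M^\ast\enspace.
\end{align*}
This holds for every choice of horizon, costs, penalty and proximal weights, even if they depend on the network and the computation time is neglected.
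\end{cor}
\begin{proof}
Compare a run disturbed at one node and one time with the undisturbed run. The set of agents at which a state, primal variable or multiplier differs grows by at most $r$ hops in the shift, $2r$ hops in each of the $PM_s$ block updates, and $r$ hops in the multiplier update and the plant step, which act in parallel. The deviations thus stay in a cone of speed $M=2r(PM_s+1)>r$ with a bounded offset. This is the only property of the controller used in the first half of the proof of Theorem \ref{th:nl}.
\end{proof}

\begin{rk}
Memory is needed to reach the threshold. On a path of $\ell\geq3$ agents, let $x_{k+1}(1)=2x_k(1)+x_k(2)$, $x_{k+1}(i)=x_k(i+1)$ for $1<i<\ell$, and $x_{k+1}(\ell)=u_k(\ell)$. This finite network is controllable, so it has no hidden mode and two rounds suffice. A scheme which discards its messages after each period needs at least $\ell-1$ rounds, as otherwise the only actuator never learns $x(1)$.
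\end{rk}

\begin{rk}
The proof of Lemma \ref{lem:main} gives no explicit horizon. However, a given pair $(N,\varepsilon)$ certifies stability as soon as all the programs \eqref{eq:local} have value at most $1/4$. Any feasible plans meeting this bound can be used in Algorithm \ref{algo:cone}, so the remaining freedom is available to minimise a stage cost.
\end{rk}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}
\label{sec:example}
Consider unstable scalar agents with overlapping actuators on the infinite $D$-regular tree, $D\geq2$:
\begin{align}
\label{eq:example}
x_{k+1}(i)=ax_k(i)+\big(1+x_k(i)\big)\Big(u_k(i)+\beta\sum_{d(i,j)=1}u_k(j)\Big)\enspace,
\end{align}
where $a>1$ and $0<\beta<1/D$. The case $D=2$ is a chain. In the linearisation at the origin, $A=aI$ and $B$ has a bounded inverse on every $\ell^p$. A centralised controller thus brings the linearised state to zero in one period.

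The hidden modes are the solutions of $\psi B=0$, with $\lambda=a$. Normalise $\psi(o)=1$, and let $(-1)^l\phi_l$ be the mean of $\psi$ over the sphere of radius $l$ around $o$. Then
\begin{align*}
\phi_0=1,\qquad\phi_1=\frac{1}{D\beta}>1,\qquad\phi_{l-1}+(D-1)\phi_{l+1}=\frac{\phi_l}{\beta}\enspace.
\end{align*}
The polynomial $(D-1)z^2-z/\beta+1$ has one root in $(0,1)$ and one root $z>1$. As $\phi_1>1$, the larger root is present in $\phi_l$. So every mode has $\eta\geq\log z$, and the radial mode attains this value. Consequently,
\begin{align*}
\gamma^\ast(M)=az^{-M},\qquad M^\ast=\frac{\log a}{\log z}\enspace,
\end{align*}
and by Theorem \ref{th:nl} the same threshold holds for the bilinear model \eqref{eq:example}. On the chain, $z=(\sqrt\kappa+1)/(\sqrt\kappa-1)$, where $\kappa=(1+2\beta)/(1-2\beta)$ is the condition number of $B$. The family of all rings has the same threshold, since a ring has no hidden mode and the chain is the only other limit.

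For rings with $a=2$ and $\beta=0.49$, one finds $z\approx1.2235$ and $M^\ast\approx3.44$. Four rounds per period suffice for all sizes, and three do not. The obstruction is visible at moderate size. Take the linearised ring with $200$ agents, $M=2$ and an initial pulse at node $0$. As long as the response has not wrapped around, pairing with $\psi(i)=(-z)^i$ gives $\|x_k\|_1\geq(az^{-2})^k$ for any controller which leaves the origin at rest. At $k=49$, this exceeds $10^6$.

Next, fix the computational power at $\Pi$ rounds per second, in the spirit of the experiment in \cite{hj2014}. Sampling $\dot x=\alpha x+Bu$, $\alpha>0$, with period $\Delta t$ gives the linearised model above, with $a=e^{\alpha\Delta t}$, a rescaled input and $M=\Pi\Delta t$. For every $\Delta t>1/\Pi$, the best decay rate per second is $\Pi\log z-\alpha$. Stabilisation is thus possible if and only if
\begin{align*}
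\Pi>\frac{\alpha}{\log z}\enspace,
\end{align*}
which is about $\alpha\sqrt\kappa/2$ on an ill-conditioned chain. Below this power, no such choice of sampling period helps.

\begin{rk}
The growth condition in Assumption \ref{ass:norm} cannot be dropped for $p=2$. For $D\geq3$ and $\beta=1/D$, the field $(-1)^{d(o,i)}$ is a bounded hidden mode, so $M^\ast=\infty$. Yet the adjacency operator has norm $2\sqrt{D-1}<D$ on $\ell^2$, so a truncated Neumann series $Q$ has finite range and satisfies $a\|I-BQ\|_2<1$. The controller $u_k=-aQ(ax_{k-1}+Bu_{k-1})$ then stabilises the linearisation in $\ell^2$ with finitely many rounds.
\end{rk}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
The number of communication rounds per period needed to stabilise a network uniformly in its size has been characterised. It is the supremum, over the modes which the actuators cannot reach, of temporal growth divided by spatial growth. No real-time scheme works at or below this threshold, and a light-cone splitting scheme works above it. The result counts rounds and not arithmetic operations, and it does not show that alternating minimisation itself reaches the threshold. The case $M\leq r$, in which signalling through the plant can matter, active state constraints, and norms other than $\ell^1$ on graphs of exponential growth remain open.

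\end{document}
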